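# Convergence of greedy algorithms in Banach spaces with and without the Chebyshev step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilworth, Kutzarova and Temlyakov proved that a separable reflexive Banach space can be renormed so that the Weak Chebyshev Greedy Algorithm converges for every dictionary. We show that, for a suitable norm, the Chebyshev step may be replaced at any or all iterations by a damped step which changes only one coefficient, or any prescribed set of coefficients including the newest. In an arbitrary separable space we determine the bounded convex symmetric sets $W$ with dense span for which some smooth norm has this property for all dictionaries lying in multiples of $W$. In a smooth space, damped steps alone give convergence for all dictionaries and all realizations exactly when the norm is Fréchet differentiable. If a smooth space is not super-reflexive and the weakness parameter is small, the damping cannot tend to zero.

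## Contents

1. Introduction
2. Convergence results for the WMGA
3. Necessity of the hypotheses
4. Divergence for vanishing damping

## 1. Introduction

This paper concerns greedy approximation in Banach spaces which need not be uniformly smooth. Our question is how much work an iteration must do to guarantee convergence for an arbitrary dictionary.

Let $X$ be a real Banach space. A *dictionary* is a set $\mathcal D=-\mathcal D$ of unit vectors with dense linear span. We assume that $X$ is *smooth*: each $f\ne0$ has exactly one functional $F_f$ with $\|F_f\|=1$ and $F_f(f)=\|f\|$. For a bounded set $W\subset X$ write
$$\|F\|_W:=\sup_{w\in W}|F(w)|\qquad(F\in X^*).$$
Fix $0<t\le1$, $0<b\le c<1$, and a null sequence of numbers $\eta_m\ge0$.

**Weak Mixed Greedy Algorithm (WMGA).** Put $f_0:=f$ and $G_0:=0$. The algorithm stops when a residual vanishes. Otherwise, for $m\ge1$:

1). Choose $\varphi_m\in\mathcal D$ with
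$$\sigma_m:=F_{f_{m-1}}(\varphi_m)\ge t\|F_{f_{m-1}}\|_{\mathcal D}.$$

2). Choose $G_m\in\Phi_m:=\operatorname{span}\{\varphi_1,\dots,\varphi_m\}$, and put $f_m:=f-G_m$, according to either of the following rules.

*Chebyshev step:* $\|f_m\|\le\operatorname{dist}(f,\Phi_m)+\eta_m$.

*Damped step:* $G_m=G_{m-1}+\sum_{k\le m}a_{m,k}\varphi_k$, where, with $\ell_m:=\sum_k|a_{m,k}|$,
$$\|f_m\|\le\|f_{m-1}\|-b\sigma_m\ell_m \tag{1}$$
and, unless $f_m=0$,
$$F_{f_m}(\varphi_m)\le c\sigma_m. \tag{2}$$

The rule may be chosen afresh at each iteration. We say that the algorithm *converges* if every realization stops or satisfies $\|f_m\|\to0$.

With Chebyshev steps only and $\eta_m=0$, this is Temlyakov's Weak Chebyshev Greedy Algorithm (WCGA) [10]. At the other extreme are *one-dimensional* damped steps, those with $a_{m,k}=0$ for $k<m$. For them, (1) and (2) are Wolfe's line search conditions [14]. They can always be met with a positive coefficient (Lemma 2.1), and convergence then gives a *greedy expansion* $f=\sum_m a_m\varphi_m$.

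The WCGA converges in uniformly smooth spaces [10], and Dereventsov [3] gave conditions under which it tolerates errors there. Dilworth, Kutzarova and Temlyakov [5, Theorem 2.7] proved convergence in reflexive spaces with the Kadec–Klee property and a Fréchet differentiable norm. They deduced that every separable reflexive space has an equivalent norm for which the WCGA always converges [5, Theorem 2.8]. Smoothness alone does not suffice [3].

Their theorem requires a best approximation from the whole of $\Phi_m$ at every iteration. The norm convergence theorems known to us for greedy expansions in arbitrary dictionaries assume uniform smoothness; see Temlyakov [11], Ganichev and Kalton [7, 8], and the survey [12].

In Section 2 we remove the need for the Chebyshev step. Call $W\subset X$ a *generating set* if it is bounded, convex and symmetric, and has dense span. A *$W$-dictionary* is a dictionary contained in some multiple of $W$.

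**Theorem 2.6.** *Let $X$ be a separable Banach space, let $W$ be a generating set such that $(X^*,\|\cdot\|_W)$ is separable, and let $\varepsilon>0$. There is a smooth norm $|\cdot|$, with $\|x\|\le|x|\le(1+\varepsilon)\|x\|$, for which the WMGA converges for every $W$-dictionary of $(X,|\cdot|)$, every $f\in X$ and all values of the parameters.*

Taking $X$ reflexive, $W$ its unit ball, and exact Chebyshev steps throughout recovers [5, Theorem 2.8]. The same norm now also yields greedy expansions in every dictionary. Moreover, the hypothesis holds for every weakly compact generating set in any separable space.

In Section 3 we show that the hypothesis on $W$ is necessary. We also prove that a smooth space, separable or not, has a Fréchet differentiable norm exactly when damped steps alone converge for all dictionaries. Thus, for damped steps, neither reflexivity nor the Kadec–Klee property is needed in [5, Theorem 2.7].

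In Section 4 we show that the damping cannot be removed. In every smooth space which is not super-reflexive, a line search whose damping tends to zero can diverge when $t$ is small. This includes the Weak Dual Greedy Algorithm (WDGA) of [5], which uses exact line search.

We write $S(X)$ and $Ba(X)$ for the unit sphere and the closed unit ball, and $F_m:=F_{f_m}$. In a smooth space $F_x$ is the Gâteaux derivative of the norm at $x$, and $x\mapsto F_x$ is norm-to-weak-star continuous on $X\setminus\{0\}$. It is norm-to-norm continuous exactly when the norm is Fréchet differentiable. These are forms of Šmulyan's lemma [4, Chapter I].

## 2. Convergence results for the WMGA

For a bounded set $W$ with dense span we use two conditions:

- $(\mathrm F_W)$: if $x_n\to x\ne0$, then $\|F_{x_n}-F_x\|_W\to0$.
- $(\mathrm L_W)$: if $E,E_n\in S(X^*)$ and $\|E_n+E\|\to2$, then $\|E_n-E\|_W\to0$.

For $W=Ba(X)$ they say, respectively, that the norm is Fréchet differentiable and that the dual norm is locally uniformly rotund (LUR).

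Condition $(\mathrm L_W)$ implies smoothness, since two norming functionals of one vector have a sum of norm 2. It also implies $(\mathrm F_W)$, since $x_n\to x$ gives $(F_{x_n}+F_x)(x)\to2\|x\|$.

First we check that a damped step can be confined to any set of indices containing $m$.

**Lemma 2.1.** *Let $m\in\Lambda\subset\{1,\dots,m\}$. The function*
$$(a_k)_{k\in\Lambda}\mapsto\Big\|f_{m-1}-\sum_{k\in\Lambda}a_k\varphi_k\Big\|+b\sigma_m\sum_{k\in\Lambda}|a_k| \tag{3}$$
*attains its minimum, and every minimizer defines a damped step. If $\Lambda=\{m\}$, every minimizer is positive.*

*Proof.* Since $\mathcal D$ has dense span, $\sigma_m>0$, so (3) is coercive. Comparing a minimizer with zero gives (1). Increasing its $m$th coordinate by $u>0$ gives
$$\|f_m-u\varphi_m\|+b\sigma_mu\ge\|f_m\|.$$
If $f_m\ne0$, letting $u\downarrow0$ yields $F_m(\varphi_m)\le b\sigma_m$, which implies (2). For $\Lambda=\{m\}$ the function is convex, and its right derivative at zero is $-(1-b)\sigma_m<0$. ∎

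The next argument adapts the summation device of [7, 11]. There an inequality like (1) comes from the geometry of a uniformly smooth space. Here the step itself enforces it.

**Lemma 2.2.** *Suppose that all steps after the $N$th are damped and that $\|f_m\|\to\alpha>0$. Then $\sum_{m>N}\ell_m<\infty$.*

*Proof.* By (1), $\|f_m\|\ge\alpha$ for $m\ge N$. Choose a finite sum $h=\sum_i\beta_ig_i$, with $g_i\in\mathcal D$, such that $\|f_N-h\|<\alpha/2$. Put
$$s_m:=1+\sum_i|\beta_i|+\sum_{N<k\le m}\ell_k\qquad(m\ge N).$$
Then $f_m-(f_N-h)$ is a combination of elements of $\mathcal D$ whose coefficients have absolute sum at most $s_m$. Hence
$$\alpha\le F_m(f_m)\le\alpha/2+s_m\|F_m\|_{\mathcal D},$$
and so $\sigma_{m+1}\ge t\alpha/(2s_m)$. Now (1) gives
$$\|f_m\|-\|f_{m+1}\|\ge\frac{bt\alpha}2\cdot\frac{s_{m+1}-s_m}{s_m}\ge\frac{bt\alpha}2\log\frac{s_{m+1}}{s_m}.$$
Summation shows that $(s_m)$ is bounded. ∎

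**Proposition 2.3.** *Let $X$ be smooth and satisfy $(\mathrm F_{\mathcal D})$. Then every realization of the WMGA with only finitely many Chebyshev steps converges.*

*Proof.* The norms $\|f_m\|$ are eventually nonincreasing. Suppose their limit $\alpha$ is positive. By Lemma 2.2, $f_m$ converges to some $x$ with $\|x\|=\alpha$. Therefore $\|F_m-F_x\|_{\mathcal D}\to0$. By (2), for large $m$,
$$(1-c)t\|F_{m-1}\|_{\mathcal D}\le(1-c)\sigma_m\le(F_{m-1}-F_m)(\varphi_m)\to0.$$
Thus $F_x$ vanishes on $\mathcal D$, which is impossible. ∎

**Proposition 2.4.** *If $X$ satisfies $(\mathrm L_{\mathcal D})$, then the WMGA converges for every $f\in X$.*

*Proof.* By Proposition 2.3 we may assume that there are infinitely many Chebyshev steps. Let $Y$ be the closed span of all the $\varphi_k$, and let $\alpha:=\operatorname{dist}(f,Y)$. If the last Chebyshev step up to time $m$ is the $k$th, then
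$$\alpha\le\|f_m\|\le\operatorname{dist}(f,\Phi_k)+\eta_k.$$
Hence $\|f_m\|\to\alpha$.

Suppose that $\alpha>0$. Choose $E\in S(X^*)$ vanishing on $Y$ with $E(f)=\alpha$. Since $(E+F_m)(f_m)=\alpha+\|f_m\|$, we have $\|E+F_m\|\to2$, and so $\|F_m-E\|_{\mathcal D}\to0$. But then
$$t\|F_{m-1}\|_{\mathcal D}\le(F_{m-1}-E)(\varphi_m)\to0.$$
Thus $E$ vanishes on $\mathcal D$, a contradiction. ∎

The next lemma is a relative form of the classical construction of a dual LUR norm [4, Chapter II]; compare also [6]. We include the proof for completeness.

**Lemma 2.5.** *Let $X$ be separable, let $W$ be a generating set with $(X^*,\|\cdot\|_W)$ separable, and let $\varepsilon>0$. Some norm with $\|x\|\le|x|\le(1+\varepsilon)\|x\|$ satisfies $(\mathrm L_W)$.*

*Proof.* We may assume $W\subset Ba(X)$. Let $(x_k)$ be dense in $Ba(X)$, and let $(E'_k)$ be dense in $(X^*,\|\cdot\|_W)$. Put $M_k:=\operatorname{span}\{E'_1,\dots,E'_k\}$ and
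$$p_k(F):=\min_{L\in M_k}\|F-L\|_W,\qquad |F|^2:=\|F\|^2+\varepsilon\sum_{k\ge1}2^{-k}\big(p_k(F)^2+F(x_k)^2\big).$$
The norm $\|\cdot\|_W$ is weak-star lower semicontinuous, and $M_k$ is finite-dimensional. So $p_k$ is weak-star lower semicontinuous on bounded sets. Thus $|\cdot|$ is a dual norm, and $\|F\|\le|F|\le(1+\varepsilon)\|F\|$. A multiple of its predual norm has the required bounds.

Let $|E_n|=|E|=1$ and $|E_n+E|\to2$. Every seminorm $q$ satisfies
$$2q(E_n)^2+2q(E)^2-q(E_n+E)^2\ge\big(q(E_n)-q(E)\big)^2.$$
For $q(F)=|F(x_k)|$ the left side equals $(E_n-E)(x_k)^2$. Applying this termwise to $|\cdot|^2$, we find that $p_k(E_n)\to p_k(E)$ for each $k$ and that $E_n\to E$ weak-star.

Given $\delta>0$, choose $k$ with $p_k(E)<\delta$. For large $n$ there is $L_n\in M_k$ with $\|E_n-L_n\|_W<\delta$. The sequence $(L_n)$ is bounded, and each of its cluster points $L$ satisfies $\|E-L\|_W\le\delta$. Hence $\limsup\|E_n-E\|_W\le2\delta$. ∎

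**Theorem 2.6.** *Let $X$ be a separable Banach space, let $W$ be a generating set such that $(X^*,\|\cdot\|_W)$ is separable, and let $\varepsilon>0$. There is a smooth norm $|\cdot|$, with $\|x\|\le|x|\le(1+\varepsilon)\|x\|$, for which the WMGA converges for every $W$-dictionary of $(X,|\cdot|)$, every $f\in X$ and all values of the parameters.*

*Proof.* Condition $(\mathrm L_W)$ implies $(\mathrm L_{\mathcal D})$ for every $W$-dictionary $\mathcal D$. Combine Lemma 2.5 and Proposition 2.4. ∎

**Corollary 2.7.** (a) *If $X^*$ is separable, or if $X$ is reflexive, then $X$ has an equivalent smooth norm for which the WMGA converges for every dictionary and every $f$. In particular, every $f$ has a greedy expansion in every dictionary when $t<1$.*

(b) *The conclusion of Theorem 2.6 holds for every weakly compact generating set $W$ in a separable Banach space.*

*Proof.* (a) If $X^*$ is separable, take $W=Ba(X)$. If $X$ is reflexive, then $X^*$ has an equivalent LUR norm by Troyanski's theorem [13]. This norm is automatically a dual norm, so Proposition 2.4 applies. For $t<1$, step 1) is always possible, and Lemma 2.1 supplies the coefficients of the expansion.

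(b) Take a sequence in $X^*$ which separates the points of $X$. Since $W$ is weak-star compact in $X^{**}$, the bipolar theorem shows that every $\|\cdot\|_W$-continuous linear functional on $X^*$ is evaluation at a point of $\operatorname{span}W$. By the Hahn–Banach theorem, our sequence has $\|\cdot\|_W$-dense span. ∎

Proposition 2.3 also applies without renorming. In the Hardy space $H_1(\mathbb T)$, regarded as a real space, [5, Theorem 3.5] proves convergence of the WCGA for uniformly integrable dictionaries all of whose subsets have weak-star closed spans. Damped steps need only the first assumption.

**Corollary 2.8.** *For a uniformly integrable dictionary in $H_1(\mathbb T)$, every realization of the WMGA with finitely many Chebyshev steps converges.*

*Proof.* A nonzero $x\in H_1(\mathbb T)$ is nonzero almost everywhere, and $F_x(g)=\Re\int\overline{\operatorname{sgn}x}\,g$. If $x_n\to x$, then $\operatorname{sgn}x_n\to\operatorname{sgn}x$ in measure. Uniform integrability gives $(\mathrm F_{\mathcal D})$. ∎

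## 3. Necessity of the hypotheses

In this section $t$, $b$ and $c$ are fixed.

**Proposition 3.1.** *Let $X$ be smooth and let $W$ be a generating set for which $(\mathrm F_W)$ fails. Then, for some $W$-dictionary and some $f$, there is a divergent realization of the WMGA consisting of one-dimensional damped steps.*

*Proof.* We may assume $W\subset Ba(X)$. There are $x\in S(X)$, $y_n\to x$, $w_n\in W$ and $\gamma>0$ such that $(F_{y_n}-E)(w_n)>\gamma$, where $E:=F_x$. Choose $w_0\in\operatorname{span}W$ with $E(w_0)=1$.

The vectors $w_n-E(w_n)w_0$ lie in $\ker E$ and in a fixed multiple of $W$. Since $F_{y_n}(w_0)\to1$, the value of $F_{y_n}$ at the $n$th of them eventually exceeds $\gamma/2$. Normalizing, we see that for some $\lambda>0$ the set $S:=S(X)\cap\ker E\cap\lambda W$ satisfies
$$\rho:=\limsup_{y\to x}\|F_y\|_S>0.$$

Choose new points $y_n\to x$, and $g_n\in S$, with $F_{y_n}(g_n)\to\rho$. Choose positive $u_n\to0$ with $1-F_{y_n}(x)=o(u_n)$, and fix $g\in S$. Applying $F_{y_n}$ gives
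$$\|x+u_n(g_n+\mu g)\|\ge1+(\rho-o(1))u_n \tag{4}$$
uniformly for $0\le\mu\le3$.

Let $\kappa>0$ be small, and put $\epsilon_m:=\kappa2^{-m}$ and $r_m:=2-2^{-m}$ for $m\ge0$. For all $n$ and $m$ there is $\mu\in[0,3]$ with $\|g_n+\mu g\|=r_m$. Inductively, take $n$ large and such a $\mu$, and set
$$z_m:=g_n+\mu g,\qquad\tau_m:=u_n,\qquad f_m:=x+\tau_mz_m.$$
By (4), the definition of $\rho$, and weak-star continuity, we can arrange that
$$\|f_m\|\ge1+(\rho-\epsilon_m)\tau_m,\qquad\tau_{m+1}\le\epsilon_m\tau_m,\qquad\|F_m\|_S\le\rho+\epsilon_m,$$
$$|F_m(g)|\le\epsilon_m,\qquad|F_m(z_k)|\le\epsilon_m\quad(k<m).$$

Put $a_{m+1}:=\|f_m-f_{m+1}\|$ and $\varphi_{m+1}:=(f_m-f_{m+1})/a_{m+1}$. With absolute implied constants,
$$a_{m+1}=\tau_m(r_m+O(\epsilon_m)),\qquad\|\varphi_{m+1}-z_m/r_m\|=O(\epsilon_m).$$
Also $\|f_{m+1}\|\le1+2\epsilon_m\tau_m$. Consequently
$$F_m(\varphi_{m+1})\ge\frac{\|f_m\|-\|f_{m+1}\|}{a_{m+1}}\ge\frac\rho{r_m}-O(\epsilon_m), \tag{5}$$
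while
$$|F_m(\varphi_{k+1})|\le\frac\rho{r_k}+O(\epsilon_m)\quad(k\ge m),\qquad|F_m(\varphi_{k+1})|=O(\kappa)\quad(k<m). \tag{6}$$

Let $\mathcal D$ consist of the vectors $\pm\varphi_m$ and $\pm(g+\kappa w)/\|g+\kappa w\|$ for $w\in W$. This is a $W$-dictionary, and $|F_m|=O(\kappa)$ on the vectors of the second kind.

We have $\rho/r_m\ge\rho/2$ and $\rho/r_m-\rho/r_{m+1}\ge\rho2^{-m-3}$. Thus, if $\kappa$ is small enough in terms of $\rho$, $b$ and $c$, (5) and (6) give
$$F_m(\varphi_{m+1})=\|F_m\|_{\mathcal D},$$
as well as (1) and (2) at every step. So $(f_m)$ is a realization for $f=f_0$. It diverges because $\|f_m\|\ge E(f_m)=1$. ∎

Propositions 2.3 and 3.1, with $W=Ba(X)$, give the following characterization.

**Theorem 3.2.** *For a smooth Banach space the following are equivalent.*

(i) *The norm is Fréchet differentiable.*

(ii) *For every dictionary and every $f$, each realization of the WMGA with finitely many Chebyshev steps converges.*

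(iii) *For every dictionary and every $f$, each realization consisting of one-dimensional damped steps converges.*

Next comes the converse of Theorem 2.6.

**Theorem 3.3.** *Let $W$ be a generating set in a separable Banach space $X$. Suppose that, for some equivalent smooth norm, all realizations consisting of one-dimensional damped steps converge for every $W$-dictionary and every $f$. Then $(X^*,\|\cdot\|_W)$ is separable.*

*Proof.* By Proposition 3.1 this norm satisfies $(\mathrm F_W)$. Hence $\{F_x:x\ne0\}$ is $\|\cdot\|_W$-separable. By the Bishop–Phelps theorem this set is norm dense in the dual sphere. ∎

Finally, the stronger hypothesis of Proposition 2.4 cannot be weakened when the Chebyshev steps are inexact.

**Theorem 3.4.** *Let $X$ be smooth, let $t<1$, and let all $\eta_m$ be positive. The WMGA converges for every dictionary and every $f$ if and only if the dual norm is LUR.*

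*Proof.* Sufficiency is Proposition 2.4. Conversely, suppose that $E,E_n\in S(X^*)$ satisfy $\|E+E_n\|\to2$ and $\|E_n-E\|\ge\gamma>0$. Choose $y_n\in S(X)$ with $E(y_n)\to1$ and $E_n(y_n)\to1$. The Bishop–Phelps–Bollobás theorem [1] provides $z_n\in S(X)$ with $\|z_n-y_n\|\to0$ and $\|F_{z_n}-E_n\|\to0$.

For large $n$ put $x_n:=z_n/E(z_n)$, and let $H:=\ker E$. Then $\|x_n\|\to1$. Writing $y\in Ba(X)$ as $E(y)x_n+h$ with $h\in H$, we obtain
$$\|F_{x_n}-E\|\le\|x_n\|-1+(1+\|x_n\|)\|F_{x_n}\|_{S(H)}.$$
After passing to a subsequence indexed by $n\ge0$, we may therefore assume
$$\|F_{x_n}\|_{S(H)}\ge\gamma/4,\qquad\|x_n\|\le1+\eta_m\quad(1\le m\le2n+1).$$

Take a unit vector $g\notin H$ so close to $S(H)$ that the dictionary $\mathcal D:=S(H)\cup\{\pm g\}$ satisfies $t\|F_{x_n}\|_{\mathcal D}<\|F_{x_n}\|_{S(H)}$ for all $n$. The set
$$\{\varphi\in S(H):F_{x_n}(\varphi)>t\|F_{x_n}\|_{\mathcal D}\}$$
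is nonempty and open in $S(H)$. It therefore contains vectors $\varphi_{2n+1},\varphi_{2n+2}$ whose span contains $x_n-x_{n+1}$.

Put $f:=x_0$ and $f_{2n}=f_{2n+1}:=x_n$. Then $f-f_m\in\Phi_m$ and $\operatorname{dist}(f,\Phi_m)\ge E(f)=1$. Every step is thus a Chebyshev step, and $\|f_m\|\ge1$ for all $m$. ∎

## 4. Divergence for vanishing damping

Given numbers $b_m\in[0,1/2]$, consider the algorithm which chooses $\varphi_m$ as in step 1) and sets $f_m:=f_{m-1}-a_m\varphi_m$, where $a_m$ minimizes
$$\|f_{m-1}-a\varphi_m\|+b_m\sigma_m|a|. \tag{7}$$
For constant $b_m=b>0$ it is an instance of the WMGA. For $b_m=0$ it is the WDGA.

**Theorem 4.1.** *Let $X$ be smooth and not super-reflexive, let $b_m\in[0,1/2]$ tend to zero, and let $t\le1/18000$. Then algorithm (7), with $\mathcal D=S(X)$, has a divergent realization for some $f$.*

For example, this applies to every equivalent smooth norm on the separable reflexive space $(\sum_n\ell_1^n)_{\ell_2}$. We make no claim about larger $t$.

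For a finite sequence $V=(v_1,\dots,v_n)$ put
$$\mathcal H(V):=\bigcup_{1\le k<n}\big(\operatorname{conv}\{v_i:i\le k\}-\operatorname{conv}\{v_i:i>k\}\big).$$
James [9] proved that, if $X$ is not super-reflexive, there are arbitrarily long sequences $U$ in $Ba(X)$ such that every element of $\mathcal H(U)$ has norm at least $1/2$.

A *convex block sequence* of $U$ consists of convex combinations supported on successive disjoint intervals of indices. If $V$ is such a sequence, then $\mathcal H(V)\subset\mathcal H(U)$. We need a stabilization lemma of the type introduced by Brunel and Sucheston [2].

**Lemma 4.2.** *Given $n\ge2$, $r\ge1$ and $\delta>0$, there is $N$ with the following property. If $U\subset Ba(X)$ has length $N$ and $\psi_1,\dots,\psi_r:2Ba(X)\to[0,4]$ are convex, then $U$ has a convex block sequence $V$ of length $n$ such that each $\psi_i$ oscillates by at most $\delta$ on $\mathcal H(V)$.*

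*Proof.* By iteration it suffices to treat one function $\psi$. Put $M(U):=\max_{i<k}\psi(u_i-u_k)$. By convexity, $\psi\le M(U)$ on $\mathcal H(U)$.

For a set of $2n$ indices, let $\bar p$ and $\bar q$ be the averages of its first and last $n$ vectors. Colour the set red if $\psi(\bar p-\bar q)<M(U)-\delta/n$, and blue otherwise. Given $N'$, Ramsey's theorem provides, for large $N$, a red homogeneous set of size $nN'$ or a blue homogeneous set of size $3n$.

In the red case, successive averages of $n$ vectors form a convex block sequence $U'$ of length $N'$ with $M(U')<M(U)-\delta/n$. This can happen at most $4n/\delta$ times in succession. Starting with sufficiently large $N$, we therefore reach the blue case for some convex block sequence. Write $M$ for its maximum, and let $V$ be the middle third of the blue set.

Take $p-q\in\mathcal H(V)$. Let $\bar p$ and $\bar q$ average the $n$ vectors of the blue set immediately before and after the split between $p$ and $q$. Then
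$$\bar p-\bar q=\tfrac1n(p-q)+(1-\tfrac1n)y$$
for some $y$ with $\psi(y)\le M$. Thus $M-\delta/n\le\psi(p-q)/n+(1-1/n)M$, and so $M-\delta\le\psi(p-q)\le M$. ∎

**Lemma 4.3.** *Suppose that $X$ is not super-reflexive. Given $n_j\ge2$ and a decreasing sequence $\delta_j>0$, there are sequences $V_j\subset Ba(X)$ of length $n_j$ such that, for all $j\ge1$ and $s\in[0,1]$, the norm on*
$$Q_j(s):=(1-s)\mathcal H(V_j)+s\mathcal H(V_{j+1})$$
*is at least $1/12$ and oscillates by at most $\delta_j$.*

*Proof.* We first choose sequences $U_j$ inductively. Let $X_{j-1}$ be the span of those already chosen, with $X_0=\{0\}$. For $y\in2Ba(X)$ consider the convex functions on $2Ba(X)$ given by
$$Y\mapsto\|z+sY\|,\qquad Y\mapsto\|(1-s)Y+sy\|\qquad(z\in2Ba(X_{j-1}),\ 0\le s\le1). \tag{8}$$
This family has a finite uniform $\delta_j/12$-net whose size is bounded independently of $y$. By Lemma 4.2 there is $N_j$, also independent of $y$, such that any sequence in $Ba(X)$ of length $N_j$ has a convex block sequence $V$ of length $n_j$ with all the functions (8) oscillating by at most $\delta_j/3$ on $\mathcal H(V)$.

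The quotient $X/X_{j-1}$ is not super-reflexive. Apply James's theorem there and lift to $Ba(X)$. This gives $U_j$ of length $N_j$ with $\operatorname{dist}(\mathcal H(U_j),X_{j-1})\ge1/2$.

Fix $J$. Choose convex block sequences $V_J,V_{J-1},\dots,V_1$ of $U_J,U_{J-1},\dots,U_1$, in that order. In (8), use $y=0$ for $V_J$, and use any $y\in\mathcal H(V_{j+1})$ for $V_j$ when $j<J$.

For $j<J$, replacing $Y'\in\mathcal H(V_{j+1})$ by this $y$ changes $\|(1-s)Y+sY'\|$ by at most $\delta_{j+1}/3$. The oscillation on $Q_j(s)$ is therefore at most $2\delta_{j+1}/3+\delta_j/3\le\delta_j$. The convex block sequences of $U_j$ of length $n_j$ form a compact set, so a diagonal argument as $J\to\infty$ gives this estimate for all $j$.

Finally, every element of $Q_j(s)$ has norm at least
$$\max\{s/2,\ (1-s)/2-2s\}\ge1/12.\qquad∎$$

*Proof of Theorem 4.1.* We construct unit vectors $x_m$ for which
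$$A_m:=1-F_{x_m}(x_{m-1}),\qquad B_m:=1-F_{x_{m-1}}(x_m)$$
satisfy
$$A_m<\tfrac12,\qquad\sum_m(A_m+b_mB_m)<\infty,\qquad B_m\ge\frac{\|x_m-x_{m-1}\|}{18000}>0. \tag{9}$$
The residuals will be multiples of these vectors.

**Step 1: the vectors.** Put $K_0:=10^4$ and $T_{-1}=T_0:=0$. For $j\ge1$ choose integers $K_j\ge2K_{j-1}$ and set
$$h_j:=1/K_j,\qquad T_j:=T_{j-1}+K_j,\qquad I_j:=\{T_{j-1}+1,\dots,T_j\}.$$
Since $b_m\to0$, we can make $h_j\sum_{m\in I_j}b_m\le2^{-j}$. Put $\lambda_0=h_0:=1/K_0$ and, for $m\in I_j$,
$$\lambda_m:=\max\{h_j,\lambda_{m-1}/2\},\qquad\epsilon_m:=h_j^2.$$
Then $\lambda_{T_j}=h_j$ and $\sum_{m\in I_j}b_m\lambda_m\le2^{-j}+h_{j-1}$. Hence $\sum_m b_m\lambda_m<\infty$.

Apply Lemma 4.3 with $\delta_j=h_j^6$, indexing $V_j$ as $(v_m)$ for $T_{j-2}-1\le m\le T_j+2$. Let $P^j$ be its first vector minus its last. Put $p_{T_{j-2}}:=v_{T_{j-2}}$ and $q_{T_j}:=v_{T_j+1}$. For $T_{j-2}<m\le T_j$ define
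$$p_m:=\tfrac12(p_{m-1}+v_m),\qquad q_{m-1}:=\epsilon_mv_m+(1-\epsilon_m)q_m.$$
Let $Y^j_m:=p_m-q_m$. The vectors $P^j$, $Y^j_m$ and $(P^j+\lambda Y^j_m)/(1+\lambda)$, for $\lambda\ge0$, belong to $\mathcal H(V_j)$. Direct calculation gives
$$2Y^j_m-Y^j_{m-1}=(1+\epsilon_m)(v_m-q_m)\in(1+\epsilon_m)\mathcal H(V_j), \tag{10}$$
$$Y^j_{m-1}+2\epsilon_mY^j_m=(1+\epsilon_m)(p_{m-1}-q_m)\in(1+\epsilon_m)\mathcal H(V_j). \tag{11}$$

Fix $j$ and write $h=h_j$. For real $s$ put
$$P(s):=(1-s)P^j+sP^{j+1},\qquad Y_m(s):=(1-s)Y^j_m+sY^{j+1}_m.$$
Define $Q_j(s)$ by the same formula as before, and let $\nu(s)$ be the maximum of the norm on it. The function $\nu$ is convex and 4-Lipschitz, and $1/12\le\nu\le2$ on $[0,1]$.

For $T_{j-1}\le m\le T_j$ set
$$s_m:=(m-T_{j-1})h,\qquad w_m:=P(s_m)+\lambda_mY_m(s_m),\qquad x_m:=w_m/\|w_m\|.$$
The definitions of $w_m$ for consecutive $j$ agree at their common index. Write $F_m=F_{x_m}$. Since $w_m\in(1+\lambda_m)Q_j(s_m)$, we have $1/12\le\|w_m\|\le3$ and
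$$(1+\lambda_m)(\nu(s_m)-h^6)\le\|w_m\|\le(1+\lambda_m)\nu(s_m). \tag{12}$$
Both $F_m(P(s_m))$ and $F_m(Y_m(s_m))$ are at most $\nu(s_m)$, and $\lambda_m\ge h$. So (12) implies
$$F_m(P(s_m))\ge\nu(s_m)-h^4,\qquad F_m(Y_m(s_m))\ge\nu(s_m)-h^4. \tag{13}$$

**Step 2: the estimate for $A_m$.** Let $m\in I_j$. By (10) and (13),
$$F_m(Y_{m-1}(s_m))\ge2\nu(s_m)-2h^4-(1+h^2)\nu(s_m)\ge\nu(s_m)-3h^2.$$
For $Z=P$ or $Z=Y_{m-1}$ we have $Z(s_{m-1})=2Z(s_m)-Z(s_m+h)$. Hence
$$F_m(Z(s_{m-1}))\ge2\nu(s_m)-\nu(s_m+h)-6h^2.$$
Together with (12), this gives
$$\|w_{m-1}\|-F_m(w_{m-1})\le2\big(\nu(s_m-h)-2\nu(s_m)+\nu(s_m+h)+6h^2\big).$$
The second differences telescope over $I_j$ to at most $8h$. Therefore $\sum_{m\in I_j}A_m\le336h_j$. In particular $A_m<1/2$ and $\sum_m A_m<\infty$.

**Step 3: the estimate for $B_m$.** By (11) and (13),
$$F_{m-1}(Y_m(s_{m-1}))\le\tfrac12\nu(s_{m-1})+\tfrac12h^2.$$
Since $Y_m(\cdot)$ and $\nu$ are 4-Lipschitz, it follows that $F_{m-1}(Y_m(s_m))\le\nu(s_m)/2+7h$. Also $F_{m-1}(P(s_m))\le\nu(s_m)$. Thus (12) yields
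$$\|w_m\|-F_{m-1}(w_m)\ge\lambda_m\big(\tfrac12\nu(s_m)-7h\big)-2h^6\ge\lambda_m/25.$$
On the other hand,
$$\|w_m-w_{m-1}\|\le4h+2\lambda_m+2\lambda_{m-1}\le10\lambda_m.$$
Consequently
$$\lambda_m/75\le B_m\le\|x_m-x_{m-1}\|\le240\lambda_m.$$
This completes the proof of (9).

**Step 4: the realization.** Put
$$\theta_m:=\frac{A_m+b_mB_m}{1-b_m+b_mB_m},\qquad r_0:=1,\qquad r_m:=(1-\theta_m)r_{m-1},\qquad f_m:=r_mx_m.$$
By (9), $0\le\theta_m<1$ and $\sum_m\theta_m<\infty$. Hence $\inf_m\|f_m\|>0$.

For $d_m:=f_{m-1}-f_m$ we have
$$F_{m-1}(d_m)=r_{m-1}\big(\theta_m+(1-\theta_m)B_m\big)>0,$$
$$\|d_m\|\le r_{m-1}\big(\theta_m+(1-\theta_m)\|x_m-x_{m-1}\|\big).$$
By (9), the vector $\varphi_m:=d_m/\|d_m\|$ satisfies $\sigma_m\ge1/18000\ge t$, so it is admissible in step 1). The choice of $\theta_m$ gives
$$F_m(d_m)=r_{m-1}(\theta_m-A_m)=b_mF_{m-1}(d_m).$$
Thus the derivative of the convex function (7) vanishes at $a=\|d_m\|$, which is therefore a minimizer. So $(f_m)$ is a divergent realization for $f=x_0$. ∎
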